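# The scaling limits of stationary negatively superadditive dependent sequences with tail index below two

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a distribution in the domain of attraction of a stable law of index $p\in(0,2)$. Under the norming of the independent case, we determine all limits of partial sum processes of strictly stationary negatively superadditive dependent (NSD) sequences with marginal $F$. They are exactly the compensated sums of stationary self-similar point processes that lie below the Poisson process in the superadditive order. For the norming $n^\alpha$, $\alpha>1/2$, this yields all limits in Skorokhod's $J_1$ topology, with no assumption on the marginal. The limits need not be stable: for every such $F$, the zeros of a Gaussian analytic function give a stationary negatively associated sequence whose normalized sums have a non-stable limit. We also show that one covariance condition is necessary and sufficient for Poisson convergence of the large values. If $p>1$ or one tail is negligible, it is also necessary and sufficient for the sums to have the same limit as in the independent case.

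**Keywords** Negatively superadditive dependent random variables · Negative association · Stable laws · Self-similar processes · Determinantal point processes

## 1 Introduction

Consider identically distributed random variables $X,X_1,X_2,\dots$ and a number $\alpha>1/2$. For independent variables, Feller's condition $nP(|X|>n^\alpha)\to0$ gives a weak law of large numbers, and the stable laws appear when the tails are exactly of this critical order. This paper asks what takes the place of the stable laws under negative dependence. We begin with the dependence notions.

**Definition 1.1** (Kemperman 1977) We call $\phi:\mathbb R^n\to\mathbb R$ superadditive if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$, the maximum and minimum being taken in each coordinate.

It is equivalent to require this in each pair of variables. For smooth $\phi$, it means that $\partial_i\partial_j\phi\ge0$ for $i\ne j$.

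**Definition 1.2** (Hu 2000) Let $X_1^*,\dots,X_n^*$ be independent, with $X_k^*$ distributed as $X_k$. The vector $(X_1,\dots,X_n)$ is negatively superadditive dependent (NSD) if
$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$
for every superadditive $\phi$ for which both sides exist. A sequence is NSD if all its initial segments are.

A sequence is negatively associated (NA) if nondecreasing functions of disjoint groups of its terms have nonpositive covariance (Joag-Dev and Proschan 1983). Christofides and Vaggelatou (2004) proved that NA sequences are NSD. Newman (1984) proved that a stationary NA sequence with finite variance obeys the central limit theorem, possibly with a degenerate limit. No mixing condition is needed. Shao (2000) gave a comparison theorem and an invariance principle for NA variables. Shen et al. (2015) used the Rosenthal-type inequality to prove Feller's weak law for NSD sequences.

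These results suggest that negative dependence and stationarity should also be enough for the stable limit theorem. Suppose that the law $F$ of $X$ satisfies
$$nP(X>a_nx)\to c_+x^{-p},\qquad nP(X<-a_nx)\to c_-x^{-p},\qquad x>0,\tag{1.2}$$
where $0<p<2$, $c_\pm\ge0$ and $c_++c_->0$. Then $a_n$ is regularly varying with index $1/p$. Put $b_n=EXI(|X|\le a_n)$ and
$$W_n(t)=\frac1{a_n}\sum_{k\le nt}(X_k-b_n),\qquad N_n=\sum_{k:\,X_k\ne0}\delta_{(k/n,\;X_k/a_n)}.\tag{1.3}$$

We show that the stable limit theorem fails for every such $F$, even for stationary NA sequences (Theorem 4.3). Our main result, Theorem 3.2, says what replaces it: it identifies all limits of $W_n$ for stationary NSD sequences. Large values may repel each other at distances comparable to their mean spacing, and they may do so on all scales at once.

Section 2 contains lemmas and the definition of an NSD point process. The limits are classified in Sect. 3. Section 4 gives a criterion for the classical limit, the non-stable NA example, and a consequence for nonparametric regression.

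Below, $C$ is a constant that may change from line to line, $I(A)$ is an indicator, and $\Rightarrow$ is convergence in distribution. A star marks a quantity computed from independent copies. Stationarity is strict, and "mixing" without qualification is meant in the sense of ergodic theory.

## 2 Preliminaries

We first collect some closure properties.

**Lemma 2.1**

(a) *Let $X^1,\dots,X^m$ be independent NSD vectors in $\mathbb R^n$, and let each $h_k:\mathbb R^m\to\mathbb R$ be nondecreasing in every argument. Then $(h_k(X^1_k,\dots,X^m_k))_{k\le n}$ is NSD.*

(b) *A concatenation of independent NSD vectors is NSD.*

(c) *A weak limit of NSD vectors is NSD.*

(d) *A mixture of NSD laws having the same marginals is NSD.*

*Proof* For (a) and (b), replace the vectors by their independent versions one at a time, conditioning on the others. Part (c) is due to Müller and Scarsini (2000). In (d), the right side of (1.1) is the same for all components. □

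The following inequality goes back to Hu (2000); see also Shen et al. (2015, Lemma 2.2).

**Lemma 2.2** (Rosenthal-type inequality) *For $q\ge2$ and NSD variables with mean zero,*
$$E\max_{k\le n}\Big|\sum_{i\le k}X_i\Big|^q\le C_q\Big[\sum_{i\le n}E|X_i|^q+\Big(\sum_{i\le n}EX_i^2\Big)^{q/2}\Big].$$

We change marginals by the randomized quantile transform.

**Lemma 2.3** *Let $\xi_k$ have distribution function $G_k$. Let $V_k$ be independent uniform variables on $(0,1)$, independent of $\{\xi_k\}$, and put*
$$U_k=G_k(\xi_k-)+V_k\big(G_k(\xi_k)-G_k(\xi_k-)\big),\qquad X_k=F^{-1}(U_k).$$
*Each $X_k$ has law $F$. If $\{\xi_k\}$ is NSD or NA, so is $\{X_k\}$. Moreover,*
$$P\big(\{X_k>z\}\triangle\{\xi_k>y\}\big)=|P(X_k>z)-P(\xi_k>y)|,$$
*and the same holds for lower tails.*

*Proof* The variable $U_k$ is uniform and is nondecreasing in $(\xi_k,V_k)$. Up to null sets, both events have the form $\{U_k>u\}$, so they are nested. □

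Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu(x,\infty)=c_+x^{-p}$ and $\nu(-\infty,-x)=c_-x^{-p}$ for $x>0$. Our point processes live on $(0,\infty)\times(\mathbb R\setminus\{0\})$, and we call the two coordinates time and size. We use the vague topology in which the bounded sets are those contained in some $(0,T]\times\{|x|>\varepsilon\}$.

Convergence in law to a process with intensity $dt\otimes\nu$ is equivalent to joint convergence of the counts in the sets $(s,t]\times(x,\infty)$ and $(s,t]\times(-\infty,-x)$; see Kallenberg (2017, Chap. 4). We call these the *tail counts*. We write $\Pi$ for the Poisson process with intensity $dt\otimes\nu$.

A point process is *stationary* if its law is invariant under time shifts. It is *self-similar* if its law is invariant under all dilations $(t,x)\mapsto(ct,c^{1/p}x)$, $c>0$. It has *distinct times* if almost surely no two of its points have the same time.

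A *grid* consists of times $0=t_0<\dots<t_r$ and finitely many nonzero cut points. Positive cut points are allowed only if $c_+>0$, and negative ones only if $c_->0$. The cut points divide $\mathbb R$ into intervals $B_j$, numbered in increasing order so that $0\in B_0$. The *cells* are the sets $(t_{a-1},t_a]\times B_j$ with $j\ne0$. The *count vector* of a configuration lists its numbers of points in the cells.

Let $e_{a,j}$ be the unit vector of the cell $(a,j)$, and put $e_{a,0}=0$. An *exchange* is a signed measure on count vectors of the form
$$D=\delta_{\eta+e_{a,j}+e_{b,l}}+\delta_{\eta+e_{a,j'}+e_{b,l'}}-\delta_{\eta+e_{a,j}+e_{b,l'}}-\delta_{\eta+e_{a,j'}+e_{b,l}},\tag{2.1}$$
where $\eta$ is a count vector, $j<j'$ and $l<l'$. We allow $a=b$. A function $\psi$ of the count vector is *grid-superadditive* if $D(\psi)\ge0$ for every exchange $D$. This says that $\psi$ is superadditive in the sizes of any two points, where size zero means that the point is absent.

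**Definition 2.1** A point process $N$ is NSD if it has intensity $dt\otimes\nu$ and $E\psi(N)\le E\psi(\Pi)$ for every grid and every nonnegative grid-superadditive function $\psi$ of its count vector.

This is Definition 1.2 with the Poisson process in the role of independence. It is a variant of the directionally convex order of Błaszczyszyn and Yogeshwaran (2009), adapted to the ordering of the sizes.

Describing the superadditive order by exchanges is a known idea; see Müller (2013). We need a version on an infinite state space that keeps the measures positive.

**Lemma 2.4** *Let $N$ be an NSD point process. Fix a grid, and let $\mu$ and $\pi$ be the laws of the count vectors of $N$ and $\Pi$. For every $\varepsilon>0$ there is a finite nonnegative combination $H$ of exchanges such that $\pi-H>0$ everywhere and $\|\pi-H-\mu\|_1<\varepsilon$.*

*Proof* Let $\mathcal K$ be the convex set of nonnegative measures of the form $\pi-H$. Since $\pi>0$, multiplying $H$ by a number slightly below one makes $\pi-H$ strictly positive. So it suffices to show that $\mu$ lies in the $\ell^1$ closure of $\mathcal K$.

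Suppose not. All these measures have mass one, so there is a bounded $f\ge0$ with
$$\mu(f)>c:=\sup_{\kappa\in\mathcal K}\kappa(f).$$
Let $\Gamma$ be a finite set of count vectors. Maximize $\sum_\Gamma f\,(\pi-H)$ subject to $H\le\pi$, using only exchanges whose four points lie in $\Gamma$. This finite linear program is feasible and has value at most $c$. By duality there is $\psi_\Gamma\ge f$ on $\Gamma$ such that $D(\psi_\Gamma)\ge0$ for all these exchanges and $\sum_\Gamma\psi_\Gamma\pi\le c$.

In particular, $0\le\psi_\Gamma(\eta)\le c/\pi(\eta)$. Let $\Gamma$ increase to the whole space and take a pointwise convergent subsequence. The limit $\psi$ is grid-superadditive, $\psi\ge f$, and $\pi(\psi)\le c$ by Fatou's lemma. Hence $\mu(f)\le\mu(\psi)\le\pi(\psi)\le c$, a contradiction. □

## 3 The scaling limits of NSD sequences

Stable limits of dependent sums have mostly been obtained from conditions that make distant blocks nearly independent. Davis (1983) and Davis and Hsing (1995) worked with the large values of the sequence. Bartkiewicz et al. (2011) used characteristic functions. Tyran-Kamińska (2010) and Basrak et al. (2012) proved functional versions. Dabrowski and Jakubowski (1994) and Jakubowski (2019) treated positively associated sequences. Jung et al. (2017) obtained stable limits for infinitely divisible sequences that are negatively dependent in a different sense, namely through cancellation. In this section we assume no asymptotic independence.

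For a point process $N$ and $0<\varepsilon\le1$, put
$$L_N^\varepsilon(t)=\int_{(0,t]\times\{|x|>\varepsilon\}}x\,dN-t\int_{\varepsilon<|x|\le1}x\,\nu(dx),\qquad L_N=\lim_{\varepsilon\to0}L_N^\varepsilon .\tag{3.1}$$
The limit is taken in probability, uniformly on bounded time intervals. The process $L_\Pi$ is the stable Lévy process of the independent case. Processes of the form $L_N$, with $N$ stationary and self-similar, were studied by O'Brien and Vervaat (1985).

We start with arrays. In the next theorem, $W_n$ and $N_n$ are computed from the $n$th row.

**Theorem 3.1** *Let $F$ satisfy (1.2). For each $n$, let $\{X_{nk},k\ge1\}$ be an NSD sequence with marginal $F$.*

(i) *The sequence $N_n$ is tight, and each of its limit points is an NSD point process.*

(ii) *If $N_n\Rightarrow N$ along a subsequence, then $L_N$ exists and $W_n\Rightarrow L_N$ along that subsequence, in finite-dimensional distributions. If $N$ has distinct times, the convergence holds in the $J_1$ topology. This is always the case when $c_+c_-=0$.*

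(iii) *For every NSD point process $N$ there is such an array with $N_n\Rightarrow N$.*

*Proof* (i) By (1.2), the intensities of $N_n$ converge to $dt\otimes\nu$, which gives tightness. Each tail count is a sum of nonpositively correlated indicators, so its variance is at most its mean. The tail counts are therefore uniformly integrable, and every limit point $N$ has intensity $dt\otimes\nu$.

Fix a grid with Poisson cell means $\lambda_{a,j}>0$. Let $\psi\ge0$ be grid-superadditive with $\pi(\psi)<\infty$. Keep each $X_{nk}$ with probability $\theta_n$, independently, and replace it by zero otherwise. Choose $\theta_n\to1$ so that the expected count in each cell is at most $\lambda_{a,j}$. Call the resulting point process $\tilde N_n$.

Given the deletions, $\psi(\tilde N_n)$ is a superadditive function of the row. Hence $E\psi(\tilde N_n)\le E\psi(\tilde N_n^*)$. The probability that $\tilde N_n^*$ has count vector $\eta$ tends to $\pi(\eta)$, and it is at most
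$$\prod_{a,j}\frac{\lambda_{a,j}^{\eta_{a,j}}}{\eta_{a,j}!}=C\pi(\eta).$$
Fatou's lemma and dominated convergence give $E\psi(N)\le\pi(\psi)$.

(ii) We follow the usual passage from point processes to sums (Resnick 2007, Sect. 7.2). Let $\tau_\varepsilon(x)=\max(-\varepsilon,\min(x,\varepsilon))$. Then
$$xI(|x|\le\varepsilon)=\tau_\varepsilon(x)-\varepsilon\,\mathrm{sgn}(x)I(|x|>\varepsilon)$$
is a difference of two nondecreasing functions, each bounded in modulus by $|\tau_\varepsilon(x)|$. Let $W_n^\varepsilon$ be $W_n$ minus the centered partial sums of $a_n^{-1}X_{nk}I(|X_{nk}|\le\varepsilon a_n)$. Lemmas 2.1 and 2.2 give
$$E\sup_{t\le T}|W_n(t)-W_n^\varepsilon(t)|^2\le CT\,nE\tau_\varepsilon^2(X/a_n).\tag{3.2}$$
By Karamata's theorem, the right side converges to a constant multiple of $T\varepsilon^{2-p}$.

The convergence $N_n\Rightarrow N$ implies $W_n^\varepsilon\Rightarrow L_N^\varepsilon$, jointly for finitely many times and values of $\varepsilon$. Fatou's lemma and right continuity then give
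$$E\sup_{t\le T}|L_N^\varepsilon(t)-L_N^{\varepsilon'}(t)|^2\le CT\varepsilon^{2-p},\qquad \varepsilon'<\varepsilon,\tag{3.3}$$
where $C$ does not depend on $N$. So $L_N$ exists, and (3.2) gives $W_n\Rightarrow L_N$ by Billingsley (1999, Theorem 3.2).

If $N$ has distinct times, the map that sums the points with $|x|>\varepsilon$ is almost surely $J_1$-continuous at $N$. The same argument then works in that topology.

Suppose that $c_-=0$. For a time interval $J$, pairwise negative dependence bounds the probability that $N$ has two points in $J\times(\varepsilon,\infty)$ by $(|J|c_+\varepsilon^{-p})^2$. Summing over finer and finer partitions shows that the times are distinct. The case $c_+=0$ is symmetric.

(iii) Fix a grid and $\varepsilon>0$, and take $H$ from Lemma 2.4. Group the sites $k\le nt_r$ according to the interval $(t_{a-1},t_a]$ containing $k/n$. Say that site $k$ has class $j$ if $X_{nk}/a_n\in B_j$.

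Let $\pi_n$ be the law of the count vector for an independent row. Given this vector, the classes are uniformly distributed over all compatible assignments. We have $\pi_n\to\pi$ in $\ell^1$, and $H$ has finite support. So $\pi_n-H$ is a probability measure for large $n$. Draw a count vector from $\pi_n-H$, and then draw a compatible assignment of classes uniformly.

We claim that these classes are NSD and have the correct marginals. Let $\phi$ be a superadditive function of the classes, and let $\bar\phi(\eta)$ be its average over the assignments with count vector $\eta$. Consider an exchange (2.1) occurring in $H$. For large $n$ we can choose a uniform ordered pair of distinct sites from the groups $a$ and $b$, and then place $\eta$ uniformly on the remaining sites.

Giving the chosen sites the classes $j$ and $l$ produces a uniform assignment with count vector $\eta+e_{a,j}+e_{b,l}$, because its law is invariant under permutations within groups. The same holds for the other three pairs of classes. Thus $D(\bar\phi)$ is an average of mixed second differences of $\phi$, and so $D(\bar\phi)\ge0$. Consequently
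$$E\phi=\pi_n(\bar\phi)-H(\bar\phi)\le\pi_n(\bar\phi),$$
and the right side is the expectation for an independent row. A function of one coordinate and its negative are both superadditive, so the marginals are unchanged. This proves the claim.

Given the classes, draw the $X_{nk}$ independently from $F$ conditioned on the corresponding intervals. Take the terms with $k>nt_r$ to be independent. By Lemma 2.1, the row is NSD with marginal $F$. The law of its count vector is within $\varepsilon+o(1)$ of $\mu$.

Finally, take nested grids whose times and admissible cut points become dense, let $\varepsilon\to0$, and diagonalize. The resulting $N_n$ are tight by (i). Every limit point has the same count laws as $N$ on all these grids, so $N_n\Rightarrow N$. □

An array can be designed separately for each $n$. A single stationary sequence must show the same limit on every scale. Our main theorem says that this imposes only the two evident symmetries.

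**Theorem 3.2** *Let $F$ satisfy (1.2). For a process $W$, the following statements are equivalent.*

(a) *There is a stationary NSD sequence with marginal $F$ for which $W_n\Rightarrow W$ in finite-dimensional distributions.*

(b) *There is such a sequence that is also mixing.*

(c) *$W$ has the finite-dimensional distributions of $L_N$ for some stationary self-similar NSD point process $N$.*

*Likewise, the limits of $N_n$ for stationary NSD sequences with marginal $F$ are exactly the stationary self-similar NSD point processes. Each is attained by a mixing sequence.*

*Proof* *Necessity.* Take a stationary NSD sequence, and let $\mathcal L$ be the set of limit points of the laws of $N_n$. By Theorem 3.1, $\mathcal L$ is nonempty and compact, and its elements are NSD. They are stationary because the sequence is.

The process $N_{\lfloor n/c\rfloor}$ is the image of $N_n$ under maps that converge to the dilation by $c$. So $\mathcal L$ is invariant under dilations. In particular, if $N_n$ converges, its limit is self-similar.

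Now assume only (a). For every element of $\mathcal L$, the process $L_N$ has the law of $W$. The dilations act continuously on $\mathcal L$, so the Krylov–Bogolyubov theorem gives an invariant probability measure on $\mathcal L$. The corresponding mixture is stationary and self-similar. It is NSD, since Definition 2.1 is linear in the law. By the uniform bound (3.3), its process $L_N$ still has the law of $W$. This proves (c).

*Sufficiency.* Let $N$ be stationary, self-similar and NSD. By Theorem 3.1(ii), it is enough to construct a mixing stationary NSD sequence with marginal $F$ and $N_n\Rightarrow N$.

After rescaling the sizes we may assume $c_++c_-=1$. Let $F_0$ be the restriction of $\nu$ to $\{|x|>1\}$. This probability measure satisfies (1.2) with norming $n^{1/p}$. For a sequence $Z$, write $N_n[Z]=\sum_k\delta_{(k/n,\,Z_k/n^{1/p})}$.

*Step 1: one scale.* Theorem 3.1(iii) gives an array with marginal $F_0$ whose point processes converge to $N$. Fix an integer $T$. Concatenate independent blocks, each a copy of the first $mT$ or $mT+1$ terms of row $m$, with the length decided by a fair coin. Take the stationary version of this regenerative sequence.

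The sequence is mixing, since its cycle lengths are bounded and aperiodic. Given the block boundaries, it is NSD with marginal $F_0$. So it is NSD by Lemma 2.1(d).

For $t<T$, the sites $k\le mt$ lie in one block with probability at least $1-t/T$. Given this event and the block boundaries, they form a shifted piece of row $m$. Along any sequence of shifts $o_m$ with $o_m/m$ convergent, the point process of this piece converges on $(0,t]$ to a shift of $N$. That shift has the law of $N$, so the convergence is uniform over the shifts.

Letting $T$ grow slowly with $m$, we obtain mixing stationary NSD sequences $Z^{(m)}$ with marginal $F_0$ such that $N_m[Z^{(m)}]\Rightarrow N$.

*Step 2: a growing range of scales.* Let $d$ metrize convergence in law. By self-similarity, $N_{n_m}[Z^{(m)}]\Rightarrow N$ whenever $n_m/m$ has a positive finite limit. Hence there is a nondecreasing function $\rho(s)\to\infty$, with positive integer values, such that
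$$\max_{n:\ |\log_2n-s|\le\rho(s)}d\big(N_n[Z^{(2^s)}],N\big)\to0,\qquad s\to\infty .$$
Put $s_0=1$ and $s_{\ell+1}=s_\ell+\rho(s_\ell)$. Let $Z^\ell$, $\ell\ge1$, be independent sequences, where $Z^\ell$ has the law of $Z^{(2^{s_\ell})}$. Then
$$\max_{n:\ s_{\ell-1}\le\log_2n\le s_{\ell+1}}d\big(N_n[Z^\ell],N\big)\to0,\qquad\ell\to\infty.\tag{3.4}$$

*Step 3: joining the scales.* We let $Z^\ell$ supply the values in one range of sizes. A fixed boundary between two ranges would remain visible along a subsequence of $n$, so we make the boundaries random.

For each $\ell\ge1$, let $\{J_\ell(k),k\ge1\}$ be a stationary Markov chain that is uniform on the integers in $(s_{\ell-1},s_\ell]$. At each step it is resampled with probability $4^{-s_{\ell+2}}$, and otherwise it stays fixed. These chains are independent of each other and of the $Z^\ell$.

For $i<j$, define the nondecreasing function
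$$w_{i,j}(x)=\tau_{2^{j/p}}(x)\,I(|x|>2^{i/p}),$$
and put
$$\xi_k=\sum_{\ell\ge1}w_{J_\ell(k),\,J_{\ell+1}(k)}(Z_k^\ell).\tag{3.5}$$
Condition on the family $J$ of all the chains. The $\ell$th term is nonzero with probability $2^{-J_\ell(k)}$, so almost surely only finitely many terms are nonzero. By Lemma 2.1(a) and (c), the sequence $\{\xi_k\}$ is conditionally NSD.

Define $X_k$ by Lemma 2.3, taking for $G_k$ the conditional distribution function of $\xi_k$. Given $J$, the sequence $\{X_k\}$ is NSD with marginal $F$. By Lemma 2.1(d), the same is true unconditionally.

The variable $X_k$ is a fixed measurable function of $V_k$ and $(Z_k^\ell,J_\ell(k))_{\ell\ge1}$. These are the time-$k$ values of countably many independent mixing stationary sequences. So $\{X_k\}$ is stationary and mixing.

*Step 4: convergence.* Fix $T$, and let $j=j(n)$ satisfy $s_{j-1}<\log_2n\le s_j$. The chains $J_{j-1},J_j,J_{j+1}$ have resampling probabilities at most $n^{-2}$. So they are constant on $k\le nT$ with probability tending to one. Their values are uniform on sets whose sizes tend to infinity.

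Hence there are numbers $K_n\to\infty$ such that, with probability tending to one, some $\ell\in\{j-1,j\}$ satisfies
$$J_\ell(k)+K_n\le\log_2n\le J_{\ell+1}(k)-K_n\qquad\text{for all }k\le nT.\tag{3.6}$$
Condition on a realization of $J$ satisfying (3.6). The estimates below are uniform over such realizations and over $k\le nT$.

The $J_i(k)$ are strictly increasing integers. So, outside an event of probability at most $3\cdot2^{-K_n}/n$, all terms of (3.5) with index above $\ell$ vanish and $|Z_k^\ell|\le2^{J_{\ell+1}(k)/p}$. In that case
$$|\xi_k-Z_k^\ell|\le2\sum_{1\le i\le J_\ell(k)}2^{i/p}\le C2^{-K_n/p}n^{1/p}.$$
Since $Z^\ell_k$ has law $F_0$, it follows for each $x>0$ that
$$P\big(\{\xi_k>n^{1/p}x\}\triangle\{Z_k^\ell>n^{1/p}x\}\,\big|\,J\big)=o(1/n).$$
In particular, $nP(\xi_k>n^{1/p}x\mid J)\to c_+x^{-p}$. By (1.2) and Lemma 2.3, we may replace $\{\xi_k>n^{1/p}x\}$ by $\{X_k>a_nx\}$ in the last display. The same argument applies to lower tails.

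Thus any finitely many tail counts of $N_n$ agree with those of $N_n[Z^\ell]$ with probability tending to one. The sequences $Z^\ell$ are independent of $J$, so (3.4) gives $N_n\Rightarrow N$. □

With the norming of Feller's weak law and the $J_1$ topology, no hypothesis on the marginal is needed.

**Corollary 3.1** *Let $\alpha>1/2$ and $p=1/\alpha$. A process $W$ is the $J_1$ limit in law of*
$$n^{-\alpha}\sum_{k\le nt}(X_k-d_n),\qquad t\ge0,\tag{3.7}$$
*for some stationary NSD sequence and some constants $d_n$, if and only if it has one of the following forms, with $\gamma\in\mathbb R$:*

(i) *$W(t)=\gamma t$;*

(ii) *$W$ has the law of $\gamma t+L_N(t)$, where $N$ is a stationary self-similar NSD point process with distinct times, for some $c_\pm\ge0$ with $c_++c_->0$.*

*Proof* Form (i) is attained by $X_k=0$. For (ii), apply Theorems 3.2 and 3.1(ii) to a law $F$ with Pareto tails, and take $d_n=b_n-\gamma n^{\alpha-1}$.

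Conversely, suppose that (3.7) converges in $J_1$. Its value at time $1/n$ tends to zero in probability, so $d_n/n^\alpha\to0$. Put $a_n=n^\alpha$. Then $N_n$ converges to the point process $N$ of jumps of $W$, which has distinct times.

For suitable $t,x>0$, the counts $N_n((0,t]\times(x,\infty))$ converge in law. Their variances are at most their means. So the means are bounded, by Chebyshev's inequality, and then they converge, by uniform integrability. By monotonicity, $y^pP(X>y)$ has a finite limit $c_+$ as $y\to\infty$. Similarly, $y^pP(X<-y)$ has a finite limit $c_-$.

If $c_++c_->0$, then (1.2) holds. So $N$ is as in (ii), and $W_n\Rightarrow L_N$. If $c_+=c_-=0$, dominated convergence gives
$$nE\tau_1^2(X/n^\alpha)=\int_0^12x\,nP(|X|>n^\alpha x)\,dx\to0,$$
and (3.2) shows that $W_n\Rightarrow0$.

In both cases, (3.7) differs from $W_n(t)$ by $\lfloor nt\rfloor(b_n-d_n)/n^\alpha$. Since both processes converge in law, $n^{1-\alpha}(b_n-d_n)$ converges to some $\gamma$. □

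**Remark 3.1** Form (i) corresponds to Feller's condition, and so to the weak law of Shen et al. (2015, Theorem 4.1). The corollary lists everything else that can occur in the $J_1$ topology for stationary NSD sequences under their norming.

## 4 Stable and non-stable limits

We first decide when the classical limit is obtained. Stationarity is not needed here. For an NSD sequence put
$$\kappa_n=-\sum_{1\le i<j\le n}\operatorname{Cov}\big(\arctan(X_i/a_n),\arctan(X_j/a_n)\big)\ge0 .$$

**Theorem 4.1** *Let $\{X_k\}$ be an NSD sequence whose common marginal satisfies (1.2). Consider the statements*

(i) *$\kappa_n\to0$;*

(ii) *$N_n\Rightarrow\Pi$ on the time interval $(0,1]$;*

(iii) *$W_n(1)\Rightarrow L_\Pi(1)$.*

*Then (i) and (ii) are equivalent and imply (iii). If $p>1$ or $c_+c_-=0$, all three are equivalent.*

*Proof* Write $x_k=X_k/a_n$. We adapt a comparison device of Newman (1984). If smooth functions satisfy $|\partial_i\partial_j\Phi|\le\partial_i\partial_j\phi$ for $i\ne j$, then both $\phi+\Phi$ and $\phi-\Phi$ are superadditive. When the expectations are finite, this gives
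$$|E\Phi(x)-E\Phi(x^*)|\le E\phi(x^*)-E\phi(x).\tag{4.1}$$
Let $g\ge0$ be smooth with compact support in $[0,1]\times(\mathbb R\setminus\{0\})$, and put $\Phi_g(x)=\exp(-\sum_{k\le n}g(k/n,x_k))$. Since $N_n$ is tight and $N_n^*\Rightarrow\Pi$, statement (ii) holds once $E\Phi_g(x)-E\Phi_g(x^*)\to0$ for every such $g$.

*(i) implies (ii).* Choose $K$ with $|\partial_xg|\le K/(1+x^2)$. Apply (4.1) with $\phi=K^2\sum_{i<j}\arctan x_i\arctan x_j$. We get $|E\Phi_g(x)-E\Phi_g(x^*)|\le K^2\kappa_n$.

*(ii) implies (i) and (iii).* Statement (iii) follows from Theorem 3.1. The truncation argument in part (ii) of its proof also applies to
$$A_n=\sum_{k\le n}(\arctan x_k-E\arctan x_k),$$
and shows that $A_n$ and $A_n^*$ have the same limit law. Their fourth moments are bounded by Lemma 2.2. Hence $2\kappa_n=\operatorname{Var}A_n^*-\operatorname{Var}A_n\to0$.

*(iii) implies (ii).* We first find a smooth $\psi$ with $\psi''>0$ such that
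$$E\psi(W_n^*(1))-E\psi(W_n(1))\to0.\tag{4.2}$$
Both sums have the same limit law, so only uniform integrability is needed.

If $p>1$, take $\psi(s)=\sqrt{1+s^2}$. For $1<q<p$, the moments $E|W_n^*(1)|^q$ are bounded, as is classical for the domain of attraction of a stable law. By (1.1), they also bound $E|W_n(1)|^q$.

If $c_-=0$, replace $x_k$ by $\max(x_k,-1)$ and keep the centering. This preserves NSD, and with probability tending to one it changes none of the first $n$ terms. Take $\psi(s)=e^{-s}$. We have
$$Ee^{-2x_k}\le1-2E\tau_1(x_k)+CE\tau_1^2(x_k)\le1-2b_n/a_n+C/n .$$
So $Ee^{-2W_n(1)}\le Ee^{-2W_n^*(1)}\le C$. The case $c_+=0$ is symmetric. This proves (4.2).

Now let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$, and put $\Phi=\chi(W_n(1))\Phi_g$. The mixed derivatives of $\Phi$ are bounded uniformly in $n$, and they vanish unless $W_n(1)$ lies in the support of $\chi$. So (4.1) applies with $\phi=K\psi(W_n(1))$ for some $K$ independent of $n$. By (4.2), $E\Phi(x)-E\Phi(x^*)\to0$. Both sums are tight, so letting $\chi$ increase to one gives (ii). □

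We turn to NA sequences. Call a point process with positive sizes *NA in time* if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are bounded nondecreasing functions of finitely many tail counts, and the time intervals used by $f$ are disjoint from those used by $g$.

**Theorem 4.2** *Let $F$ satisfy (1.2) with $c_+>0$. Let $N^+$ be a stationary self-similar point process on $(0,\infty)^2$ with intensity $dt\otimes\nu$. Suppose that it has distinct times and is NA in time. Let $\Pi^-$ be an independent copy of the part of $\Pi$ with negative sizes. Then there is a stationary NA sequence with marginal $F$ such that $N_n\Rightarrow N^++\Pi^-$.*

*If $c_-=0$, these are all the limits of $N_n$ for stationary NA sequences with marginal $F$.*

*Proof* Let $M_k^+$ and $M_k^-$ be the largest absolute sizes of the points of $N^+$ and $\Pi^-$ with time in $(k-1,k]$, or zero if there are none. The sequence $\{M_k^+\}$ is NA, since its terms are limits of nondecreasing functions of tail counts over disjoint intervals. The $M_k^-$ are independent of each other and of $N^+$. Hence $\xi_k=M_k^+-M_k^-$ is a stationary NA sequence.

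By self-similarity, $\{\xi_k/n^{1/p}\}$ has the law of the sequence formed in the same way from the intervals $((k-1)/n,k/n]$. The process $N=N^++\Pi^-$ has distinct times, so the point process of the latter sequence converges to $N$ almost surely.

Its tail counts over $(0,1]$ are bounded by those of $N$, so their means converge as well. Thus $\xi_1$ satisfies (1.2) with norming $n^{1/p}$. Lemma 2.3 changes the marginal to $F$ without changing the limit.

For the converse, NA in time passes to the limit, because the tail counts are integer-valued and converge jointly. The other properties follow from Theorems 3.1 and 3.2. □

For the example we use two known results.

First, let $\zeta_j$ be independent standard complex Gaussian variables. Peres and Virág (2005) proved that the zeros of $\sum_{j\ge0}\zeta_jz^j$ in the unit disk form the determinantal process of the Bergman projection. After a conformal map onto the upper half-plane, its kernel is $-1/(\pi(z-\bar w)^2)$.

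Second, consider a determinantal process whose kernel $K$ is a locally trace class positive contraction. Increasing functions of its restrictions to disjoint sets have nonpositive covariance (Lyons 2014; Ghosh 2015). Moreover,
$$E\prod_z(1-h(z))=\det\big(I-\sqrt h\,K\sqrt h\big)\tag{4.3}$$
if $0\le h\le1$ and $\int h(z)K(z,z)\,dz<\infty$. See Shirai and Takahashi (2003) for compactly supported $h$; the general case follows by monotone approximation.

**Theorem 4.3** *For every $F$ satisfying (1.2) there is a stationary NA sequence with marginal $F$ such that $W_n$ converges in the $J_1$ topology and the limit law of $W_n(1)$ is neither stable nor degenerate. If $c_+>0$, then for the same sequence $\max_{k\le n}X_k/a_n$ converges to a law that is not an extreme value distribution.*

*Proof* By symmetry we may assume $c_+>0$. Take the zeros in the upper half-plane and keep each independently with probability $1/2$. The result is determinantal with kernel
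$$K(z,w)=-\frac1{2\pi(z-\bar w)^2},\qquad 0\le K\le\tfrac12\ \text{ as an operator}.$$
Its intensity at $z=t+iy$ is $1/(8\pi y^2)$. Its law is invariant under $z\mapsto cz+s$ for $c>0$ and $s\in\mathbb R$.

Let $N^+$ consist of the points $(t,x)$, with $x=(8\pi c_+y)^{1/p}$, obtained from the kept zeros $t+iy$ with $t>0$. Its times are distinct, since its second factorial moment measure has a density. So $N^+$ satisfies all the hypotheses of Theorem 4.2. That theorem and Theorem 3.1 give a stationary NA sequence with $W_n\Rightarrow L_N$ in $J_1$, where $N=N^++\Pi^-$.

*Step 1: the difference from the Poisson process.* Let $h(t+iy)=I(0<t\le T)u(y)$, where $0\le u\le1$ and $0<\int u^2y^{-2}dy<\infty$. Put $A=\sqrt hK\sqrt h$. Then
$$D_u(T):=\operatorname{tr}A^2=\int_0^T\!\!\int_0^Tq(s-t)\,ds\,dt,\qquad q(v)=\iint\frac{u(y)u(y')\,dy\,dy'}{4\pi^2\big(v^2+(y+y')^2\big)^2}.$$
Using $2u(y)u(y')\le u(y)^2+u(y')^2$, we get
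$$0<\int q(v)\,dv=\frac1{8\pi}\iint\frac{u(y)u(y')}{(y+y')^3}\,dy\,dy'\le\frac1{16\pi}\int\frac{u(y)^2}{y^2}\,dy<\infty .$$
Since $D_u(T)/T=\int(1-|v|/T)^+q(v)\,dv$, it follows that
$$\lim_{T\to0}\frac{D_u(T)}T=0,\qquad 0<\lim_{T\to\infty}\frac{D_u(T)}T<\infty.\tag{4.4}$$

The eigenvalues of $A$ lie in $[0,1/2]$. Hence, when $A$ is of trace class,
$$\tfrac12\operatorname{tr}A^2\le-\log\det(I-A)-\operatorname{tr}A\le\operatorname{tr}A^2.\tag{4.5}$$
For the Poisson process with the same intensity, the expectation in (4.3) equals $e^{-\operatorname{tr}A}$.

*Step 2: the sums.* Split (3.1) into positive and negative sizes. This gives $L_N(1)=Y^++Z^-$ and $L_\Pi(1)=Z^++Z^-$, with independent summands in each case. For $\lambda>0$ put
$$\Delta(\lambda)=\log Ee^{-\lambda Z^+}-\log Ee^{-\lambda Y^+}.$$

Apply (4.3) and (4.5) to $h=(1-e^{-\lambda x})I(x>\varepsilon,\,0<t\le1)$, and let $\varepsilon\to0$. The Laplace transforms of the compensated sums converge. Indeed, their values at $2\lambda$ are at most the Poisson ones, which are bounded in $\varepsilon$. After a dilation by $\lambda^p$ we obtain
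$$\tfrac12D_u(\lambda^p)\le\Delta(\lambda)\le D_u(\lambda^p),\qquad u=1-e^{-x}.$$
This $u$ is admissible in Step 1 because $p<2$. By (4.4),
$$\Delta(\lambda)=o(\lambda^p)\ \text{ as }\lambda\to0,\qquad C^{-1}\lambda^p\le\Delta(\lambda)\le C\lambda^p\ \text{ for large }\lambda.\tag{4.6}$$

The first relation gives $m\Delta(\lambda m^{-1/p})\to0$ for every $\lambda>0$. By the continuity theorem for Laplace transforms, sums of $m$ independent copies of $Y^+$, divided by $m^{1/p}$ and suitably centered, converge to $Z^+$. The corresponding sums of copies of $L_N(1)$ therefore converge to $L_\Pi(1)$. In particular, $L_N(1)$ is not degenerate.

Suppose that $L_N(1)$ is stable. By convergence of types, its index is $p$ and it has the law of $L_\Pi(1)+c$ for some constant $c$. The characteristic function of $Z^-$ has no zeros, so $Y^+$ has the law of $Z^++c$. Thus $\Delta(\lambda)=c\lambda$. The second relation in (4.6) forces $p=1$ and $c>0$, which contradicts the first.

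*Step 3: the maxima.* For $z>0$, the probability $P(\max_{k\le n}X_k\le a_nz)$ tends to
$$G(z)=P\big(N^+((0,1]\times(z,\infty))=0\big).$$
Apply Step 1 with $u=I(x>1)$. It gives $-\log G(z)=c_+z^{-p}+R(z)$, where $0<R(z)<\infty$ and $R(z)=o(z^{-p})$ as $z\to\infty$.

The law $G$ has left endpoint zero. If it were an extreme value distribution, it would have the form $\exp(-cz^{-\beta})$. Its tail would force $\beta=p$ and $c=c_+$, contradicting $R>0$. □

We now apply the results to the nearest neighbor estimator considered by Shen et al. (2015). Let $Y_{ni}=g(i/n)+\varepsilon_i$ for $1\le i\le n$. Let $\tilde g_n(x)$ be the average of the $Y_{ni}$ over the $k_n$ design points nearest to $x\in[0,1]$, with ties resolved to the left.

**Corollary 4.1** *Let $g$ be Lipschitz, and let $F$ have mean zero and satisfy (1.2) with $1<p<2$. Let $k_n\le n$, $k_n\to\infty$ and $k_n^2/(na_{k_n})\to0$. For every stationary self-similar NSD point process $N$, there are mixing stationary NSD errors with marginal $F$ such that*
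$$\frac{k_n}{a_{k_n}}\big(\tilde g_n(x)-g(x)\big)\Rightarrow L_N(1)-\int_{|y|>1}y\,\nu(dy).$$
*There are also stationary NA errors with marginal $F$ for which the left side has a non-stable limit.*

*Proof* The selected indices are consecutive, so the sum of their errors has the law of $\varepsilon_1+\dots+\varepsilon_{k_n}$. The bias is $O(k_n/n)$. Karamata's theorem gives $kb_k/a_k\to-\int_{|y|>1}y\,\nu(dy)$. Now apply Theorems 3.2 and 4.3. □

**Remark 4.1** NSD sequences have strictly more limits than NA sequences. Let $c_-=0$, and let $N$ be the equal mixture of $\Pi$ and the process $N^+$ of Theorem 4.3. By Theorem 3.2, $N$ is the limit for a mixing stationary NSD sequence. Let $v(T)$ be the probability that $N$ has no point in $(0,T]\times(1,\infty)$. By (4.4) and (4.5), $v(T)\sim\frac12e^{-c_+T}$ as $T\to\infty$, so $v(2T)/v(T)^2\to2$. Every limit for a stationary NA sequence satisfies $v(2T)\le v(T)^2$.

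**Remark 4.2** Two questions remain open here when $c_+c_->0$. We have not characterized the limits for NA sequences among those for NSD sequences. For $p\le1$, we also do not know whether (iii) implies (i) in Theorem 4.1.
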